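# Herding in Sinkhorn MPC: Persistent oscillation and the number of iterations per step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Sinkhorn MPC with a small regularization parameter $\varepsilon$ and $S$ Sinkhorn iterations per time step. We show that the controller can merge distinct agents into a herd that oscillates forever and consumes infinite energy. When identical integrators must be divided between two sites, this happens for any fixed $S$ whenever the first Sinkhorn iteration gives the wrong head count. For random initial states, that event has probability $1-O(N^{-1/2})$, where $N$ is the number of agents. We determine, up to an additive constant, the value of $S$ at which the herd breaks up. The failure also occurs for three distinct desired states. With two types of agents, it persists for $S$ as large as a constant times $1/(\varepsilon\log(1/\varepsilon))$.

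## I. Introduction

Steering a population of agents to a prescribed distribution requires both an assignment of destinations and a feedback law. Sinkhorn MPC, proposed by Ito and Kashima [1], computes the two simultaneously. At each time it performs a few iterations of the Sinkhorn algorithm [4], starting from the previous scaling vector, and moves each agent toward the resulting barycentric target. Its accuracy improves as the regularization parameter $\varepsilon$ decreases.

For an energy cost, [1] proves ultimate boundedness and, for small or large $\varepsilon$, local asymptotic stability. In [2], [3], global convergence to the set of equilibria is obtained in continuous time, with the entropic transport problem solved exactly at every instant. The simulations there show that too few iterations increase the energy and cause oscillations, but the agents still arrive. For other MPC schemes with truncated solvers, sufficient conditions for stability are given in [5], [6]. For a fixed cost matrix, [7], [8] describe the slow drift of the Sinkhorn variables. In particular, $O(1/\varepsilon)$ iterations from a cold start give a marginal error that vanishes with $\varepsilon$ [8, Corollary 4.5].

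These results leave aside what the agents do while the drift is in progress. Two identical agents that are provisionally sent to the same destination approach each other exponentially fast, and the controller can tell them apart only by their states. We therefore ask: *can Sinkhorn MPC separate agents that it has itself brought together, and how many iterations per step does this take?*

We obtain three answers, all for single integrators with an arbitrary prediction horizon and small $\varepsilon$.

1. Suppose that identical agents must be divided between two sites and that the first iteration sends too many to one site. These agents form a herd. For an explicit $\rho\in(0,1)$, the threshold for its break-up is $S=\log(1/\varepsilon)/\log(1/\rho)+O(1)$. Below the threshold, the herd oscillates forever (Theorem 1). This is the typical outcome for random initial states (Corollary 1).
2. Three agents that should form an isosceles triangle fail in the same way on an open set of initial states (Theorem 2). Hence the local stability in [1] cannot be strengthened to almost global convergence.
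3. For four agents of two types, convergence requires $S=\Omega(1/(\varepsilon\log(1/\varepsilon)))$ (Theorem 3). In the worst case, the budget per step is thus within a logarithmic factor of the cold-start count above.

To our knowledge, neither persistent oscillation nor a lower bound on $S$ has been established for Sinkhorn MPC. Our proofs use two classical ideas: relaxation oscillation, and synchronization through average contraction transverse to a common trajectory [9].

*Organization:* Section II recalls Sinkhorn MPC, and Section III specifies the instances. Section IV explains the mechanism, which Section V illustrates. Section VI contains the theorems and their proofs. Section VII concludes.

*Notation:* The vector of ones is $1_N$, and $\oslash$ is element-wise division. A prime marks the next value of a quantity. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the instance, the horizon and the initial data, but not on $\varepsilon$, $S$ or time. The same applies to $O(\cdot)$.

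## II. Background on Sinkhorn MPC

Consider $N$ agents $x_i(k+1)=x_i(k)+b_iu_i(k)$ with running cost $\|u_i\|^2$, horizon $T_h\ge1$ and desired states $x_1^{\mathsf d},\dots,x_N^{\mathsf d}$. Put
$$h:=1/T_h,\qquad \lambda_i:=1/(T_hb_i^2\varepsilon).$$
The Gibbs kernel of [1, Section V] is then $K_{ij}(x)=\exp(-\lambda_i\|x_i-x_j^{\mathsf d}\|^2)$. One Sinkhorn iteration maps $\alpha$ to $\alpha'$ by
$$\beta=1_N\oslash(K^\top\alpha),\qquad \alpha'=1_N\oslash(K\beta).$$
The matrix $Q_{ij}:=\alpha_iK_{ij}\beta_j$ has unit column sums. The output $\Pi_{ij}:=\alpha_i'K_{ij}\beta_j$ is obtained by normalizing the rows of $Q$. It equals $N$ times the coupling matrix of [1].

At time $k$, Sinkhorn MPC performs $S$ iterations with $K=K(x(k))$. They start from the last $\alpha$ of time $k-1$, or from a fixed positive vector $\alpha_0$ if $k=0$. With $\Pi(k)$ the last output,
$$x_i(k+1)=(1-h)x_i(k)+h\sum_j\Pi_{ij}(k)\,x_j^{\mathsf d}.\tag{1}$$
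The case $S=1$ is the algorithm of [1], and general $S$ is that of [2]. The convex hull of the desired states is invariant.

We call the first iteration at a time $k\ge1$ *moving*, since its kernel differs from that of the preceding iteration. All other iterations after the very first are *static*. The static case of the next lemma is essentially [8, Lemma 2.5].

**Lemma 1.** We have $Q_{ij}\le N\Pi_{ij}$. If consecutive iterations use kernels $K,K'$ and $\omega:=\max_{i,j}|\log(K'_{ij}/K_{ij})|$, then
$$|\log(\Pi'_{ij}/\Pi_{ij})|\le4\omega+2\log N.$$

*Proof.* The total mass of $Q$ is $N$, which gives the first claim. Hence the column sums of $\Pi$ lie in $[1/N,N]$. The matrix $Q'$ is the column normalization of $(\Pi_{ij}K'_{ij}/K_{ij})$, so $|\log(Q'_{ij}/\Pi_{ij})|\le2\omega+\log N$. Since $\Pi$ has unit row sums, the logarithms of the row sums of $Q'$ obey the same bound. ∎

## III. Problem formulation

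Fix $b>0$ and put $\lambda:=1/(T_hb^2\varepsilon)$. We study three instances.

- **(A) Two sites.** The agents move in $\mathbb R$ and $b_i=b$. There are $n_0\ge1$ desired states at $0$ and $n_1=N-n_0\ge1$ at $1$.
- **(B) Triangle.** Three agents move in $\mathbb R^2$ and $b_i=b$. The desired states are $(0,0)$ and $(1,\pm v)$, where $v>0$ is arbitrary.
- **(C) Two types.** Four agents move in $\mathbb R$, with $b_2=b_3=b$ and $b_1=b_4=b/2$. The desired states are $0,0,1,1$.

Desired states at the origin are called *left*, and the others *right*. Their numbers are always denoted by $n_0$ and $n_1$. Let $p_i$ be the mass that row $i$ of $\Pi$ puts on the right states, and let $q_i:=1-p_i$.

**Problem 1.** For large $\lambda$, determine how large $S$ must be for Sinkhorn MPC to separate agents that it initially sends to the same place. △

In (A) we take $0\le x_1^0<\dots<x_N^0\le1$ and define
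$$\tau_0:=\tfrac12\big(1+(x_1^0)^2-(1-x_N^0)^2\big)\in(x_1^0,x_N^0).$$
We will see that the first iteration sends the agents below $\tau_0$ to the left and the others to the right. Let $m$ be the number of agents below $\tau_0$.

We assume that no $x_i^0$ equals $\tau_0$ and that $m\ne n_0$, so that there is an error to correct. After the reflection $x\mapsto1-x$ if necessary, $m>n_0$. In (B) we set $m:=2$, and in (C) we set $m:=3$. In all cases,
$$H:=\{1,\dots,m\},\qquad R:=\{m+1,\dots,N\},\qquad r:=N-m.$$

In (A) and (C), there is a number $\gamma$, common to all agents, such that
$$\log(p_i/q_i)=\lambda_i(2x_i-1)+\gamma.\tag{2}$$
In particular, the order of the agents in (A) is strictly preserved. Let $w_i$ and $\bar w_i$ be the ratios $K'_{ij}/K_{ij}$ for a right and a left column, respectively. Both equal $1$ in a static iteration. Normalizing the columns gives
$$\frac{p_i'}{q_i'}=\frac{n_1}{n_0}\,\frac{p_iw_i}{q_i\bar w_i}\,\frac{M_0}{M_1},\qquad M_0:=\sum_lq_l\bar w_l,\quad M_1:=\sum_lp_lw_l.\tag{3}$$

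## IV. Reduction to a planar map

For (A) and (B), define
$$\rho:=\frac{n_0r}{n_1m}\in(0,1),\qquad p_*:=\frac{m-n_0}{m},\qquad\theta:=\rho^S,\qquad\bar p:=\frac{p_*}{1-\theta}.$$
Since $1/p_*=(N/n_1)/(1-\rho)$, we have
$$\frac1{\bar p}=\frac N{n_1}(1+\rho+\dots+\rho^{S-1}),\qquad p_*<\bar p\le\frac{n_1}N.\tag{4}$$

Suppose that the agents in $H$ have nearly merged and that those in $R$ rest on the right. Let $z$ be the first coordinate of $x_1$, let $p:=p_1$, and put $\kappa(z):=e^{-\lambda(1-z)^2}$. We will prove that the closed loop reduces to
$$\begin{aligned}z(k+1)&=z(k)+h\,(p(k)-z(k)),\\ \frac1{p(k+1)}&=(1+\eta_k)\Big[\frac1{\bar p}+\frac{\theta}{p(k)w(k)}\Big],\end{aligned}\tag{5}$$
where $w(k):=\kappa(z(k+1))/\kappa(z(k))$ and $|\eta_k|\le\lambda^{-2}$.

Informally, the mechanism is as follows. Without the error $\eta_k$, the map has the equilibrium $z=p=p_*$. A herd that stayed there would break up, because distances within it are multiplied by about $1-h+2h\lambda p(1-p)$ per step.

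However, $w$ is huge while the herd moves to the right, so the herd overshoots to $\bar p$. It must then retreat by about $\theta p_*$. If $\theta\lambda$ is large, this retreat makes $w$ tiny, and the herd falls back to $0$. The contraction during the long wait at $0$ outweighs the expansion during the short excursion. This suggests the threshold $\theta\lambda=1$, that is,
$$S_*:=\frac{\log\lambda}{\log(1/\rho)}.$$

## V. Numerical example

Take three agents with $n_0=1$, $m=2$, $S=T_h=1$ and $\lambda=50$, so that $p_*=1/2$ and $\bar p=2/3$. Iterating (5) with $\eta_k=0$ from $(z,p)=(0,0.01)$ gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $z(k)$ | 0 | 0.010 | 0.093 | 0.666 | 0.667 | 0.535 | 0.011 | $\approx10^{-18}$ |

Afterwards $p$ grows by a factor of about $4$ per step, and the next excursion begins more than 25 steps later.

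Small errors in the head count are the most expensive to correct. For $N=150$, $n_0=75$ and $m=76$, we have $S_*\approx37.5\log\lambda$.

## VI. Long-run behavior of Sinkhorn MPC with an energy cost

Throughout this section, $\lambda$ is sufficiently large.

### A. Formation of a herd

The *resting point* of an agent in $H$ is the origin. That of an agent in $R$ is the centroid of the right states. An entry $\Pi_{ij}$ is *crossing* if $i\in H$ and $j$ is right, or if $i\in R$ and $j$ is left.

In (B) and (C), we take $x^0$ in the nonempty open set $U$ defined as follows. Each agent lies in the interior of the convex hull of the desired states, at distance less than $\varrho$ from its resting point. The constant $\varrho>0$ is chosen in the next proof and is independent of $\lambda$ and $S$.

**Lemma 2.** There is $c_0>0$ such that the following holds for $S\le c_0\lambda$ and $k\le k_0:=\lfloor c_0\lambda/S\rfloor$. All crossing entries of $\Pi(k)$ are at most $e^{-c\lambda}$, and every agent is within $Ce^{-hk}+Ce^{-c\lambda}$ of its resting point. In (C), moreover, $-3\lambda/2\le\log(p_2/q_2)\le-\lambda/2$.

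*Proof.* Suppose that the crossing entries are at most $\eta$. Then every barycentric target is within $C\eta$ of the resting point. For agent 3 in (B), this holds because Lemma 1 gives $Q_{3j}\ge1-6\eta$ in both right columns. By (1), it therefore suffices to bound the crossing entries.

*Instance (A).* Write (2) as $\log(p_i/q_i)=2\lambda(x_i-\tau)$. The left and right entries of $K^\top\alpha_0$ are within constant factors of $e^{-\lambda(x_1^0)^2}$ and $e^{-\lambda(1-x_N^0)^2}$, respectively. Thus the first iteration gives $\tau=\tau_0+O(1/\lambda)$. By Lemma 1, a static iteration changes $\tau$ by $O(1/\lambda)$.

Let $\nu:=\min\{\tau-x_m,\,x_{m+1}-\tau\}$ and $\nu_0:=\min_i|x_i^0-\tau_0|$. Suppose that $\nu(k)\ge\nu_0/2$. Then $p_i\le\eta:=e^{-\nu_0\lambda}$ on $H$ and $q_i\le\eta$ on $R$.

- An agent in $H$ moves left by at most $hx_m$, so $\bar w_i\le e^{2\lambda hx_m}$.
- An agent in $R$ moves left by at most $\eta$, so $\bar w_i\le2$ and $w_i\ge1/2$.

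Hence $M_0/M_1\le Ce^{2\lambda hx_m}$. By (3), the moving iteration lowers $\tau$ by at most $hx_m+C/\lambda$. Meanwhile, $x_m$ decreases by at least $hx_m-\eta$. The same argument applies to $x_{m+1}-\tau$ after reflection. By induction,
$$\nu(k)\ge\nu_0-C(k+1)S/\lambda\ge\nu_0/2\qquad(k\le k_0),$$
provided that $c_0$ is small.

*Instances (B) and (C).* If all agents started at their resting points, the first iteration would give crossing entries within constant factors of $e^{-\lambda_i}$. Starting in $U$ changes their logarithms by at most $C\varrho\lambda$.

As long as the crossing entries are at most $e^{-\lambda/2}$, each agent travels a total distance of at most $\varrho+Ck_0e^{-\lambda/2}\le2\varrho$. By Lemma 1, the logarithm of each crossing entry then differs from $-\lambda_i$ by at most $C\varrho\lambda+C(k+1)S$. For small $\varrho$ and $c_0$, this is at most $\lambda/3$ for all $k\le k_0$. This closes the induction and also gives the last claim. ∎

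### B. Dynamics of the herd

In this subsection we consider (A) or (B) with $S\le\sqrt\lambda$. In (B) write $x_i=(z_i,\xi_i)$, and in (A) put $z_i=x_i$ and $\xi_i=0$. Define
$$\Delta:=\max\Big\{\max_{i,l\in H}\|x_i-x_l\|,\ \max_i|\xi_i|\Big\}.$$
By Lemma 2, $\Delta(k_0)\le e^{-c\sqrt\lambda}$.

**Lemma 3.** Suppose that $\Delta(j)\le\lambda^{-5}$ for $k_0\le j\le k$. Then $(z,p)$ satisfies (5) on $[k_0,k]$. For these $j$ we also have $z_i(j),p_i(j)\ge1-\lambda^{-5}$ for $i\in R$, and
$$\Delta(j+1)\le(1-h+C\lambda p(j))\,\Delta(j).\tag{6}$$

*Proof.* Let $a_H$ and $a_R$ be the averages of $\alpha_i$ over $H$ and $R$, and put
$$\mu:=a_R/a_H,\qquad\psi:=\mu\,e^{-\lambda(1-z^2)}.$$
We write $\mu(j)$ and $\psi(j)$ for their values before the first iteration at time $j$. We prove by induction that
$$z_i(j)\ge1-\lambda^{-5}\ \ (i\in R),\qquad z(j)\le1-\frac{n_0}{2N},\qquad\psi(j)\le\lambda^{-6}.\tag{7}$$

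At $j=k_0$, the first two bounds follow from Lemma 2. For the third, apply the identity $\alpha_i'=\Pi_{il}/(K_{il}\beta_l)$ to a left column $l$ in the last iteration at time $k_0-1$. It gives $\mu(k_0)\le Ce^{\lambda-c\lambda}$, which suffices.

*One iteration.* Assume (7), and write $\approx$ for equality up to a factor $e^{O(\lambda^{-4})}$. In (B), we drop the factor $e^{-\lambda v^2}$ from the right columns of $K$, which changes neither $\alpha'$ nor $\Pi$. Put $\kappa=\kappa(z)$ and $\bar\kappa:=e^{-\lambda z^2}$. The left and right entries of $K$ are $\approx(\bar\kappa,\kappa)$ on $H$ and $\approx(e^{-\lambda},1)$ on $R$. Since $\psi\le\lambda^{-6}$, the left and right entries of $\beta$ satisfy
$$\beta_{\rm left}\approx\frac1{ma_H\bar\kappa},\qquad\beta_{\rm right}\approx\frac1{ma_H\kappa+ra_R}.$$
For $i\in R$, it follows that
$$q_i\le Ce^{-\lambda}\beta_{\rm left}/\beta_{\rm right}\le C(e^{-2\lambda(1-z)}+\psi)\le\lambda^{-5}.$$
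Therefore $1/\alpha_i'\approx n_1\beta_{\rm right}$ on $R$, while $1/\alpha_i'\approx n_0\bar\kappa\beta_{\rm left}+n_1\kappa\beta_{\rm right}$ on $H$. Taking the ratio gives
$$\mu'\approx\rho\mu+\frac N{n_1}\kappa,\qquad p\approx\frac\kappa{\mu'}.$$
In particular $\mu'\le\max\{\mu,C\}$, so the bound on $\psi$ persists through all $S$ iterations.

*One time step.* By (4), up to factors $e^{O(S\lambda^{-4})}$,
$$\mu(j+1)=\theta\mu(j)+\frac{\kappa(z(j))}{\bar p},\qquad p(j)=\frac{\kappa(z(j))}{\mu(j+1)}.$$
Eliminating $\mu$ gives (5). These relations also give $p(j)\le\bar p+\lambda^{-2}$. Thus the first two bounds in (7) hold at time $j+1$.

If $\mu(j+1)\le\lambda^2$, the third bound follows from the second. Otherwise $p(j)\le2\lambda^{-2}$, so $\lambda z^2$ increases by at most $4/\lambda$. In that case we also have $\mu(j+1)\le\frac{1+\rho}2\mu(j)$, and so $\psi$ decreases. This proves (7).

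*Proof of (6).* For fixed $\beta$, the barycentric target is a function of the agent's state. Its Jacobian is $2\lambda$ times the covariance of the desired states under the corresponding row of $\Pi$. The left states are at the origin, so this Jacobian has norm at most $C\lambda p$ on segments joining agents in $H$. This gives the required bound on distances within $H$.

In (B), label the right columns by $\pm$. For each $i$, we have $Q_{i+}/Q_{i-}=\Pi_{i+}/\Pi_{i-}=e^{O(\lambda\Delta)}$. Hence the second coordinate of the target of agent $i$ is $O(\lambda\Delta p_i)$. This is $O(\lambda\Delta p)$ for $i=1,2$, and also for $i=3$ if $p\ge1/100$. If $p<1/100$, Lemma 1 shows that the third row of $Q$ has sum at least $1$, and that
$$Q_{3+}-Q_{3-}=\sum_{i=1,2}(Q_{i-}-Q_{i+})=O(\lambda\Delta p).$$
This proves (6). ∎

We next analyze the planar recursion. Call a time a *start* if $0\le z\le2\lambda^{-2}$ and $p\le\lambda^{-2}$. Call it *active* if $p>\lambda^{-2}$. By Lemma 2, $k_0$ is a start.

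**Lemma 4.** Let $(z,p)$ satisfy (5) from a start onward.

(a) There is a first time $k_1$ with $p>p_*/2$. At that time $p-z\ge c$, and at most $C\log\lambda$ earlier times are active.

(b) There is a constant $\Lambda_0$ with the following property. If $\Lambda:=\theta\lambda\ge\Lambda_0$, the start is followed by another start. Between the two, $z$ reaches at least $p_*$, at most $C\log\lambda$ times are active, and at least $c\lambda/\log\lambda$ times are not active.

*Proof.* Put $d:=\bar p-p$ and $g:=\bar p-z$. By (5), $d,g\ge-2\lambda^{-2}$ and $g'=(1-h)g+hd$. With $a:=hn_0/N$, we also have
$$\log w=\lambda\,h(2-z-z')\,(p-z),\qquad a\le h(2-z-z')\le2.\tag{8}$$

(a) Suppose that $z\le p+2\lambda^{-2}$, as is true at the start, and that $p\le p_*/2$. Then $w\ge e^{-4/\lambda}$, and
$$\frac p{p'}\le(1+\lambda^{-2})\Big(\frac{1-\theta}2+\theta e^{4/\lambda}\Big)\le\frac{3+\rho}4.$$
Moreover, $z'\le p+2\lambda^{-2}\le p'+2\lambda^{-2}$. Thus $p$ grows geometrically until it exceeds $p_*/2$, which bounds the number of active times. At time $k_1$ we have $z\le\frac{3+\rho}4p+2\lambda^{-2}$, so $p-z\ge c$.

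(b) Let $X:=\theta\bar p/(pw)$. By (5), $d'$ is within $2\lambda^{-2}$ of $\bar pX/(1+X)$. Hence
$$\frac{p_*}4\min\Big\{1,\frac\theta w\Big\}-2\lambda^{-2}\le d'\le\frac\theta{pw}+2\lambda^{-2}.\tag{9}$$
Put $V:=(2/a)\log\Lambda$ and $\delta:=p_*\theta/64$. For large $\Lambda_0$, we have $V>3$ and $2V/\lambda\le\delta/2$. We follow the trajectory from $k_1$ through four stages.

*Climb.* Suppose that $p>p_*/2$ and $p-z\ge V/\lambda$, as is true at $k_1$. Then $w\ge\Lambda^2$, and (9) gives $d'\le1/\lambda$ for large $\Lambda_0$. In particular, $p'>p_*/2$.

While this continues after $k_1$, we have $g'\le(1-h)g+h/\lambda$. Since $p-z=g-d$, within $C\log\lambda$ steps there is a first time with $p-z<V/\lambda$. At that time $d\le1/\lambda$, and so $g\le2V/\lambda\le\delta/2$. Since $\bar p-p_*=\theta\bar p>\delta$, we have $z\ge p_*$.

*Turn.* Each further step with $p-z\ge1/\lambda$ lowers $g$ by at least $h/\lambda$. Within $(2V+1)/h\le C\log\lambda$ steps, we therefore reach a time with $p-z<1/\lambda$ and $g\le\delta/2$. We claim that
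$$d\ge\delta,\qquad g\le d/2\tag{10}$$
holds at this time or the next. If $d\ge\delta$, it holds now. Otherwise $g'\le\delta$ and $w\le e^2$, so (9) gives
$$d'\ge\frac{p_*\theta}{4e^2}-2\lambda^{-2}\ge2\delta.$$

*Fall.* Under (10), $z-p\ge d/2$, so (8) gives $1/w\ge a\lambda d/2$. If $d\le p_*/10$, then for large $\Lambda_0$,
$$d'\ge\frac{p_*}4\min\Big\{1,\frac{a\Lambda d}2\Big\}-2\lambda^{-2}\ge2d.$$
Also $g'\le d\le d'/2$. Thus (10) persists and $d$ at least doubles. Since $\delta\ge c/\lambda$, within $C\log\lambda$ steps we have (10) with $d>p_*/10$. Then $w\le e^{-c\lambda}$, and (5) gives $p'\le2pw/\theta\le2\lambda e^{-c\lambda}$.

*Rest.* While $p\le\lambda^{-2}$, we have $w\le e^{2/\lambda}$, and hence $p'\le2\lambda p$. Therefore $p\le\lambda^{-2}$ for at least $c\lambda/\log\lambda$ steps. At the end of these steps,
$$z\le\lambda^{-2}+(1-h)^{c\lambda/\log\lambda}\le2\lambda^{-2},$$
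so we have reached a start. ∎

### C. The threshold for two sites

We can now answer Problem 1 for (A). Write $D(k):=x_m(k)-x_1(k)>0$ for the diameter of the herd.

**Theorem 1.** Consider (A) under the assumptions of Section III. There are $c,C,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$ and $1\le S\le\sqrt\lambda$. At time $k_0$, the agents in $H$ are within $e^{-c\sqrt\lambda}$ of $0$, and those in $R$ are within $e^{-c\sqrt\lambda}$ of $1$. Moreover:

(i) If $S\le S_*-C$, the herd never breaks up and never settles. For all $k\ge k_0$, we have $D(k)\le e^{-c\sqrt\lambda}$ and $x_m(k)\le1-c$. Furthermore,
$$D(k)\to0,\qquad\liminf_{k\to\infty}x_1(k)\le2\lambda^{-2},\qquad\limsup_{k\to\infty}x_1(k)\ge p_*,$$
and $\sum_k|u_1(k)|^2=\infty$.

(ii) If $S\ge S_*+C$, the herd breaks up: $D(k)\ge c$ for some $k>k_0$.

*Proof.* The statement about $k_0$ follows from Lemma 2.

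(i) Choose $C$ so that $\theta\lambda\ge\Lambda_0$. Suppose that $\Delta\le\lambda^{-5}$ on $[k_0,k]$. By Lemma 3, $(z,p)$ satisfies (5) on this interval. Extend the sequence beyond $k$ by (5) with zero error, so that Lemma 4 applies.

The factor in (6) is at most $C\lambda$ at active times and at most $1-h/2$ at other times. Hence a full cycle between two starts multiplies $\Delta$ by at most
$$e^{C\log^2\lambda}(1-h/2)^{c\lambda/\log\lambda}\le\tfrac12,$$
and an incomplete cycle multiplies it by at most $e^{C\log^2\lambda}$. If $L$ cycles have been completed, then
$$\Delta(k+1)\le2^{-L}e^{C\log^2\lambda}\Delta(k_0)\le2^{-L}e^{-c\sqrt\lambda}\le\lambda^{-5}.$$
By induction, this holds for all $k\ge k_0$. Lemma 4 then gives infinitely many cycles and the limit statements, and (7) bounds $x_m$. Each cycle contains a step with $p-z\ge c$, so the energy is infinite.

(ii) The same induction, with Lemma 4(a), gives $\Delta\le\lambda^{-5}$ up to time $k_1$. Put $W:=\lambda D$. By Lemmas 3 and 4(a), the following conditions hold at $k_1$:
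$$\begin{gathered}W\le1,\qquad p_m\ge\max\{p_*/2,\ x_m-3/\lambda\},\\ x_1,p_1\le\bar p+1/\lambda,\qquad x_i,p_i\ge1-\lambda^{-5}\ \ (i\in R).\end{gathered}\tag{11}$$
Suppose that (11) holds at time $k$. We show that $p_m(k+1)\ge\bar p-1/\lambda$, and that (11) holds at $k+1$ unless $W(k+1)>1$.

By (2), the ratio $p_lw_l/(q_l\bar w_l)$ increases with $l$. Therefore (3) gives, in every iteration,
$$\frac1{p_1'}\ge\frac N{n_1},\qquad\frac1{p_m'}\le\frac N{n_1}+\frac{n_0}{n_1}\,\frac{q_m\bar w_m}{M_0}\,\frac{\sum_{l\in R}p_lw_l}{p_mw_m}.\tag{12}$$
In the moving iteration, (11) gives $w_m\ge e^{-6}$ and $w_l\le2$ on $R$, so $1/p_m'\le C$. In a static iteration, $M_0\ge mq_m$, so $1/p_m'\le N/n_1+\rho/p_m$. Hence $p_m\ge c$ in all iterations at time $k+1$, and (4) yields
$$1/p_m(k+1)\le1/\bar p+C\theta.$$
If $S-S_*$ exceeds a suitable constant, then $C\theta\le1/\lambda$. This gives $p_m(k+1)\ge\bar p-1/\lambda$.

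Now assume that $W(k+1)\le1$. The bounds in (11) on $x_1$ and on the states in $R$ persist by (1). Hence $x_m(k+1)\le\bar p+2/\lambda$, and the bound on $p_m$ in (11) follows.

The agents in $R$ are at distance at least $c$ from agent $m$. By (2), $q_i\le Ce^{-c\lambda}$ on $R$ in all iterations at time $k+1$. In the static ones, we therefore have
$$M_1\ge mp_1+r-Ce^{-c\lambda},\qquad M_0\le mq_1+Ce^{-c\lambda}.$$
Since $q_1\ge n_0/N$ by (12), formula (3) gives $1/p_1'\ge(1-Ce^{-c\lambda})(N/n_1+\rho/p_1)$. Together with (12) for the moving iteration and (4), this yields $p_1(k+1)\le\bar p+1/\lambda$. Thus (11) holds at $k+1$.

Finally, whenever $p_m(k)\ge p_*/2$, equations (1), (2) and (12) give
$$D(k+1)\ge h(p_m-p_1)=h\,p_mq_1(1-e^{-2W(k)})\ge c\min\{W(k),1\}.$$
Thus $W>0$ at least doubles in each step while (11) holds. We therefore reach a time with $W>1$ and $p_m\ge p_*/2$. One step later, $D\ge c$. ∎

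The assumption $m\ne n_0$ describes the typical case.

**Corollary 1.** In (A), let $N\ge4$ be even and $n_0=n_1$. Draw the initial states independently from any probability density on $[0,1]$. For every fixed $S$,
$$\liminf_{\varepsilon\to+0}\ \Pr\big[x(k)\text{ does not converge and the energy is infinite}\big]\ \ge\ 1-\sqrt{\frac2{\pi(N-2)}}.$$

*Proof.* Condition on the smallest and largest initial states, which determine $\tau_0$. The remaining $N-2$ states are independent and identically distributed, and almost surely none equals $\tau_0$. Hence $m-1$ is conditionally binomial with $N-2$ trials. Whatever its parameter,
$$\Pr[m=N/2]\le\binom{N-2}{N/2-1}2^{-(N-2)}\le\sqrt{\frac2{\pi(N-2)}}.$$
Theorem 1(i) and Fatou's lemma complete the proof. ∎

For $N=150$, this bound exceeds $0.93$.

### D. Distinct desired states

The local stability result [1, Theorem 1(ii)] assumes pairwise distinct desired states. This assumption does not prevent herding.

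**Theorem 2.** Consider (B) with $x^0\in U$. There are $C,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$ and $1\le S\le\log_4\lambda-C$. We have $\|x_1(k)-x_2(k)\|\to0$ and
$$\liminf_{k\to\infty}z_1(k)\le2\lambda^{-2},\qquad\limsup_{k\to\infty}z_1(k)\ge\tfrac12.$$
From time $k_0$ on, agent 3 stays within $2\lambda^{-5}$ of the midpoint $(1,0)$ of the two right states. The energy is infinite.

*Proof.* Here $\rho=1/4$ and $p_*=1/2$. The proof of Theorem 1(i) uses only Lemmas 2–4, and so it applies without change. ∎

### E. A nearly linear lower bound

In (A), the herd loses its share of the right states but always retains the left ones. In (C), it can lose either side, and the oscillation survives far larger values of $S$.

**Theorem 3.** Consider (C) with $x^0\in U$. There are $c_*,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$ and $1\le S\le c_*\lambda/\log\lambda$. We have $x_2(k)-x_3(k)\to0$ and
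$$\liminf_{k\to\infty}x_2(k)\le2\lambda^{-2},\qquad\limsup_{k\to\infty}x_2(k)\ge1-2\lambda^{-2}.$$
From time $k_0$ on, agents 1 and 4 stay within $\lambda^{-3}$ of $0$ and $1$, respectively. The energy is infinite.

*Proof.* In this proof, $z,p,q,w,\bar w$ refer to agent 2. Put $s:=\log(p/q)$ and $D:=|x_2-x_3|$. The constants $c,C$ below do not depend on $c_*$. For small $c_*$, Lemma 2 gives
$$x_1,\ x_2,\ x_3,\ 1-x_4\le e^{-c\lambda/S}\le\lambda^{-3}$$
at time $k_0$, together with $-3\lambda/2\le s\le-\lambda/2$. Steps 1 and 2 apply for as long as $D\le\lambda^{-3}$. Step 3 shows that this condition never fails.

*Step 1: reduction.* We prove by induction over the iterations that $|s|\le2\lambda$ and $x_1,1-x_4\le\lambda^{-3}$. These bounds and (2) give $|\gamma|\le3\lambda$. Since $\lambda_1=\lambda_4=4\lambda$, it follows that $p_1,q_4\le2e^{-\lambda}$, which preserves the bounds on $x_1$ and $x_4$. Up to factors $e^{O(\lambda^{-2})}$, we then have $M_0=1+2q\bar w$ and $M_1=1+2pw$. Hence (3) becomes
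$$e^{s'}=e^{O(\lambda^{-2})}\,\frac{2+1/(q\bar w)}{2+1/(pw)}.\tag{13}$$
Let $Y:=e^{-s}\kappa(z)$. We use $1/p=1+e^{-s}$ and $w=\kappa(z')/\kappa(z)$, and bound the numerator in (13) below by $2$. This gives
$$Y'\le e^{O(\lambda^{-2})}(3+Y)/2\le\max\{Y,4\}.$$
Since $Y(k_0)\le e^\lambda$ and $\kappa\ge e^{-\lambda}$, we obtain $s'\ge-2\lambda$. The same argument for $e^{s-\lambda z^2}$ gives $s'\le2\lambda$.

*Step 2: passage from one side to the other.* Call a time a *left start* if $z\le2\lambda^{-2}$ and $p\le\lambda^{-2}$. Define a *right start* by reflection. Time $k_0$ is a left start.

In a static iteration, and in a moving iteration with $p-z\ge-2\lambda^{-2}$, equation (13) gives
$$s'\ge\Phi(s)-O(1/\lambda),\qquad\Phi(s):=\log\frac{2+1/q}{2+1/p}=s+\log\frac{3-2p}{1+2p}.$$
The function $\Phi$ is increasing and $\Phi(s)\ge s-\log3$. For $s\le-1$, we have $\Phi(s)\ge s+0.4$. Therefore these iterations satisfy
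$$s'\ge\min\{s,-1\}+\tfrac13,\qquad s'\ge s-2.\tag{14}$$

Begin at a left start. While $s<-1$, (14) gives $s(k+1)\ge\min\{s(k)+S/3,-2/3\}$. Thus $p$ increases, and the inequality $z\le p+2\lambda^{-2}$ persists. Let $k_1$ be the first time with $s\ge-1$. At most $1+C(\log\lambda)/S$ earlier times have $p>\lambda^{-2}$.

The interval $[s(k_1-1),s(k_1)]$ contains $-1$ and has length at least $1/3$. Hence $p(k_1)-p(k_1-1)\ge c$, and so $p(k_1)-z(k_1)\ge c$. The next moving iteration therefore has $\bar w\le e^{-c\lambda}$, $w\ge1$ and $p\ge1/4$. By (13) and (14),
$$s(k_1+1)\ge c\lambda-C-2S.$$

While $q\le\lambda^{-2}$, we have $p-z\ge-\lambda^{-2}$, so $s$ falls by at most $2S$ per time step. Consequently, $q\le\lambda^{-2}$ for at least $c\lambda/S$ steps. For small $c_*$, we have $(1-h)^{c\lambda/S}\le\lambda^{-2}$, so these steps end at a right start. By reflection, each right start is followed by a left start in the same way.

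*Step 3: synchronization.* By (1) and (2),
$$D(k+1)\le(1-h+C\lambda pq)\,D(k).$$
Each passage in Step 2 contains at most $2+C(\log\lambda)/S$ times with $\min\{p,q\}>\lambda^{-2}$. Together, these times multiply $D$ by at most
$$\exp\big(C\log\lambda+C(\log^2\lambda)/S\big)\le e^{Cc_*\lambda/S}.$$
Each other time multiplies $D$ by at most $1-h/2$, and a complete passage contains at least $c\lambda/S$ of them.

For small $c_*$, a complete passage therefore at least halves $D$. After $L$ complete passages,
$$D\le2^{-L}e^{Cc_*\lambda/S}D(k_0)\le2^{-L}\lambda^{-3}.$$
As in the proof of Theorem 1(i), induction on time shows that $D\le\lambda^{-3}$ forever. There are thus infinitely many passages, each containing a step of length at least $c$. All the claims follow. ∎

## VII. Conclusion

We have shown that, at small regularization, Sinkhorn MPC can merge agents faster than it can separate them. For two sites and any fixed number of iterations, permanent oscillation is the typical outcome, and the herd breaks up at $S=S_*+O(1)$. With two types of agents, convergence can require $\Omega(1/(\varepsilon\log(1/\varepsilon)))$ iterations per step.

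Several questions remain. Theorem 1(ii) proves that the herd breaks up, but not that the agents then reach the desired distribution. The constant $\lambda_0$ depends on $N$ and the initial state, and we have not estimated it. The proofs also rely on the herded agents being identical, and Theorem 2 uses the symmetry of the triangle. It would be useful to know whether giving the agents slightly different regularization parameters restores convergence with one iteration per step.
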